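# Interfacial Instability and Memory Capacity in Hopfield Liquids

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield liquid stores target compositions in its interactions, and retrieves one of them by demixing into a phase and its complement. According to bulk thermodynamics, $N$ components can keep $N-1$ such retrieval states metastable. Does a retrieved memory survive the interface between its two phases? We answer this question for equimolar mixtures in a periodic box, with linearly independent targets that each enrich half of the components. As soon as two targets are stored, every nonuniform stationary state built from a single target is a saddle point of the Cahn–Hilliard free energy. For two targets, and in most of the tip of the retrieval region, the interface is completely wetted by the other memory. We then give a pairwise interaction that restores metastability without changing the retrieval profiles. It works for up to $N/2$ suitably chosen targets and, at fixed box size and gradient coefficient, for a number of random targets proportional to $N$. No modification that preserves the free energy on the span of the targets and the uniform composition can exceed $N/2$. For single-target states, interfaces thus reduce the capacity from $N-1$ to one, and the best such redesign recovers exactly $N/2$.

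## I. Introduction

A mixture with many components can be programmed to form phases of prescribed composition. In the liquid Hopfield model [1] this is done with the projector rule of neural networks [3]. Marcato, Braz Teixeira, Neri and Sartori [2] studied this model in a closed vessel, where a retrieval phase $\alpha$ must coexist with an anti-retrieval phase $-\alpha$. They proved that, when interfaces are neglected, a phase separated state is metastable if its phases are, up to soft modes. It follows that up to $N-1$ retrieval states can be metastable at once.

The soft modes exchange volume between different pairs of phases, and Ref. [2] argues that surface tension lifts them in favor of states with few interfaces. One would then expect a single pair $(\alpha,-\alpha)$ to be selected. However, the phases of a Hopfield liquid share components. Across an interface from $\alpha$ to $-\alpha$, every component switches between enriched and depleted. If the components on which $\alpha$ differs from another target $\beta$ switch first, the mixture passes through the phase $\beta$. We therefore ask whether the interface of one memory is stable against the other memories.

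We show that it is not. We work with the equimolar model of Ref. [2], with targets that enrich half of the components and with periodic boundaries. There the instability occurs for every stationary single-target profile and every set of two or more linearly independent targets. Its cause also indicates how to remove it, and how many targets can then be stored.

Section II defines the model, and Sec. III proves the instability. Section IV studies wetting in two parameter regimes. Section V constructs stable liquids and determines their capacity. Section VI discusses related work and what remains open. The longer proofs are in the appendices.

## II. Hopfield liquids in continuous space

### A. Free energy

The targets $\gamma^1,\dots,\gamma^p\in\{\pm1\}^N$ are linearly independent, and each has zero sum. We use the scalar product $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|$. Products of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones.

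Let $\mathcal V$ be the span of the targets and $\mathbf P$ the orthogonal projector on it, so that the affinity matrix is $J=N\mathbf P$. Let $\mathbf Q$ project on the orthogonal complement of $\mathcal V\oplus\mathbb R\mathbf 1$.

We write $x_i=N\phi_i$ for the rescaled volume fractions, and $m=\langle\mathbf 1,x\rangle$ for the local solute fraction. Up to a constant and a choice of units, the free energy of Ref. [2] is

$$
F[x]=\int\Big[\frac\kappa2\|\nabla x\|^2+f(x)\Big]d\mathbf r,\qquad
f(x)=\frac1N\sum_ig(x_i)-\frac{v_2}2\|\mathbf Px\|^2+h(m),\tag{1}
$$

with

$$
g(x)=\frac{v_3}6x^3+x\log x,\qquad h(m)=(1-m)\log(1-m).
$$

Here $v_2>0$ and $v_3\ge0$. The coefficient $\kappa>0$ equals $k\nu_0/N$ in the notation of Ref. [2]. We will often use $w(x)=g''(x)=v_3x+1/x>0$ and $h''(m)=1/(1-m)\ge1$.

The integral runs over a periodic box of side $L$, in any dimension. Each $x_i$ has spatial average $\phi\in(0,1)$, so admissible perturbations have zero spatial average. Stationary states are understood to be smooth, with $x_i>0$ and $m<1$. Their Hessian is

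$$
H[u]=\int\Big[\kappa\|\nabla u\|^2+\frac1N\sum_iw(x_i)u_i^2-v_2\|\mathbf Pu\|^2+h''(m)\langle\mathbf 1,u\rangle^2\Big].\tag{2}
$$

A stationary state is *unstable* if $H[u]<0$ for some admissible $u$. It is *metastable* if it minimizes $F$ among the admissible fields that are uniformly close to it.

### B. Retrieval states

We call a field *pure* if it is built from a single target,

$$
x(\mathbf r)=m(\mathbf r)\,\mathbf 1+d(\mathbf r)\,\gamma^\alpha .\tag{3}
$$

On pure fields $F$ reduces to

$$
E[m,d]=\int\Big[\frac\kappa2\big(|\nabla m|^2+|\nabla d|^2\big)+U(m,d)+h(m)\Big],
$$

where

$$
U(s,d)=\frac{g(s+d)+g(s-d)}2-\frac{v_2}2d^2 .
$$

The functional $E$ does not depend on $N$, on $p$, or on the targets. The gradient of $F$ at a pure field is again of the form (3). Hence a pure field is stationary for $F$ exactly when it is stationary for $E$, that is, when

$$
\kappa\nabla^2m=U_s(m,d)+h'(m)-\mu,\qquad \kappa\nabla^2d=U_d(m,d)-\mu'\tag{4}
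$$

for some constants $\mu,\mu'$.

A *retrieval state* is a nonuniform stationary pure field. It is the spatially resolved version of the pair of bulk phases of Ref. [2],

$$
X^{\pm\alpha}=\phi\,(\mathbf 1\pm a\gamma^\alpha),\qquad a=\tanh[a\phi(v_2-v_3\phi)],\quad a>0.\tag{5}
$$

Appendix A shows that $E$ has a minimizer that is a retrieval state whenever

$$
\phi(v_2-v_3\phi)>1+\kappa\phi\,(2\pi/L)^2.\tag{6}
$$

Under the same condition there are *symmetric lamellae*. These are retrieval states that depend on one coordinate $z$ and satisfy $m(z+L/2)=m(z)$ and $d(z+L/2)=-d(z)$.

Although the two bulk phases contain the same amount of solvent, **in a retrieval state $m$ is never constant**. To see this, note that

$$
U_s(s,d)=\tfrac12v_3(s^2+d^2)+\tfrac12\log(s^2-d^2)+1 .
$$

If $m\equiv\phi$, the first equation in (4) makes $v_3d^2+\log(\phi^2-d^2)$ constant in space. This function is strictly concave in $d^2$, so $d$ takes finitely many values. By continuity $d$ is constant, and the state is uniform.

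## III. Instability of retrieval states

Take a pure field $x$ built from $\alpha$, and let $\beta$ be another target. Let $S$ be the set of components on which the two targets differ, and $\mathbf 1_S$ its indicator vector. By linear independence, $\theta=|S|/N$ lies strictly between $0$ and $1$. We translate the components in $S$ by a vector $\mathbf t$ and leave the others in place:

$$
x^{\mathbf t}_i(\mathbf r)=\begin{cases}x_i(\mathbf r+\mathbf t),&i\in S,\\ x_i(\mathbf r),&i\notin S.\end{cases}
$$

This conserves the amount of every component.

**Result 1.** *For every pure field and every $\mathbf t$,*

$$
F[x^{\mathbf t}]-F[x]\le-\frac{\theta(1-\theta)}2\int\big[m(\mathbf r+\mathbf t)-m(\mathbf r)\big]^2d\mathbf r.\tag{7}
$$

*If $p\ge2$, every retrieval state is unstable. Moreover, a symmetric lamella of any target is connected to the same lamella of any other target by a path on which $F$ never exceeds its initial value.*

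*Proof.* The gradient term and the terms $g(x_i)$ involve one component at a time, so the translation leaves their integrals unchanged. Write $m_{\mathbf t}$ and $d_{\mathbf t}$ for the translated profiles. Then

$$
x^{\mathbf t}=m\mathbf 1+(m_{\mathbf t}-m)\mathbf 1_S+d\,\frac{\gamma^\alpha+\gamma^\beta}2+d_{\mathbf t}\,\frac{\gamma^\alpha-\gamma^\beta}2 .
$$

The last two vectors lie in $\mathcal V$ and have squared norms $1-\theta$ and $\theta$. They have disjoint supports and zero sums, so they are orthogonal to each other, to $\mathbf 1$, and to $\mathbf 1_S$. Therefore

$$
\|\mathbf Px^{\mathbf t}\|^2=(1-\theta)d^2+\theta d_{\mathbf t}^2+\|\mathbf P\mathbf 1_S\|^2(m_{\mathbf t}-m)^2,
\qquad
\langle\mathbf 1,x^{\mathbf t}\rangle=(1-\theta)m+\theta m_{\mathbf t}.
$$

Integration gives the exact identity

$$
F[x^{\mathbf t}]-F[x]=\int\Big[h\big((1-\theta)m+\theta m_{\mathbf t}\big)-(1-\theta)h(m)-\theta h(m_{\mathbf t})-\frac{v_2}2\|\mathbf P\mathbf 1_S\|^2(m_{\mathbf t}-m)^2\Big].\tag{8}
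$$

Since $h''\ge1$, this implies (7).

At a retrieval state, choose a coordinate $z$ with $\partial_zm\not\equiv0$ and expand (8) to second order in a translation along $z$. We obtain

$$
H[\mathbf 1_S\,\partial_zx]=-\int\Big[\theta(1-\theta)h''(m)+v_2\|\mathbf P\mathbf 1_S\|^2\Big](\partial_zm)^2<0.\tag{9}
$$

Finally, for a symmetric lamella the translation by $L/2$ gives $x^{\mathbf t}=m\mathbf 1+d\gamma^\beta$, and (7) holds along the whole way. ∎

The interface of $\alpha$ is thus a superposition of two interfaces, one for the components in $S$ and one for the rest. The affinity matrix does not hold them together. Both disturb the solvent, and the solvent entropy favors separating the two disturbances.

The Hessian (9) is quadratic in the variation of $m$, so the instability can be weak. It does not conflict with retrieval over the finite times simulated in Ref. [2], or with the bulk criterion proved there.

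## IV. Wetting by stored phases

Result 1 leaves open whether the two interfaces separate completely or remain bound at a small distance. To address this we allow arbitrary planar profiles, pure or not.

Let $\Omega$ be $f$ minus the common tangent plane of the phases (5). For a profile $x(z)$, $z\in\mathbb R$, that tends to $X^\nu$ and $X^{\nu'}$ at the two ends, define

$$
\Sigma[x]=\int\Big[\frac\kappa2\|x'\|^2+\Omega(x)\Big]dz,\qquad\sigma(\nu,\nu')=\inf\Sigma[x].
$$

The labels $\nu,\nu'$ run over the targets and their negatives. In both regimes considered below $\Omega\ge0$, so $\sigma$ is the equilibrium surface tension.

### A. Surface tension and Hamming distance

The retrieval region contains the *equal-area line*

$$
v_3\phi^2=\frac{3(\operatorname{artanh}a-a)}{a^3}.\tag{10}
$$

For the couplings $v_2=4$, $v_3=3$ simulated in Ref. [2], it lies at $\phi\approx0.74$.

**Result 2.** *On the line (10) there is $\sigma_0>0$, independent of $N$, $p$ and the targets, such that any two phases that differ on a fraction $\theta$ of the components satisfy*

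$$
\theta\sigma_0\le\sigma(\nu,\nu')\le\Big(1+\frac{a^2}{20}\Big)\theta\sigma_0.\tag{11}
$$

The proof is in Appendix B. The surface tension is therefore proportional to the Hamming distance, to within five percent. In particular,

$$
\sigma(\alpha,\beta)+\sigma(\beta,-\alpha)\le(1+a^2/20)\,\sigma(\alpha,-\alpha).
$$

However the interface of $\alpha$ rearranges itself, inserting a macroscopic layer of any other memory costs at most five percent of its tension.

### B. Complete wetting

For two targets we can show that this cost vanishes. The sufficient conditions for bulk stability in Ref. [2] read $w(\phi(1\pm a))\ge v_2$. For small $a$ they become $|v_3\phi^2-1|\le\frac23a+O(a^2)$. The region that they define therefore ends in a tip at $v_3\phi^2=1$, $v_2\phi=2$.

**Result 3.** *Let $p=2$, and fix $\phi$ and $\theta$. There are constants $\delta,C>0$ such that, whenever*

$$
0<a<\delta,\qquad Ca^{3/2}<|v_3\phi^2-1|<\delta,\tag{12}
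$$

*we have*

$$
\sigma(\alpha,-\alpha)=\sigma(\alpha,\beta)+\sigma(\beta,-\alpha),\tag{13}
$$

*and no profile from $X^\alpha$ to $X^{-\alpha}$ attains this value.*

The proof is in Appendix C. At small $a$, condition (12) omits only a fraction $O(a^{1/2})$ of the width of the tip. In the remainder the other memory wets the interface completely: every direct contact between $\alpha$ and $-\alpha$ costs more than a macroscopic layer of $\beta$.

## V. Restoring metastability

### A. Binding the interface

The component of the unstable mode along $\mathbf 1_S$ generally leaves the span of $\mathbf 1$ and the targets. This suggests the free energy

$$
F_b[x]=F[x]+\frac b2\int\|\mathbf Qx\|^2,\qquad b\ge0,\tag{14}
$$

which amounts to the affinity matrix $J=N(\mathbf P-b\,\mathbf Q/v_2)$. Pure fields have $\mathbf Qx=0$, so the retrieval states and their free energies are unchanged.

Whether the new term suffices depends on the *triple overlap*

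$$
\epsilon_\alpha=\max\big\{|\langle v,\gamma^\alpha v\rangle|:\ v\in\mathcal V,\ \|v\|=1\big\}.
$$

It vanishes when $\sum_i\gamma_i^\alpha\gamma_i^\beta\gamma_i^\eta=0$ for all targets $\beta,\eta$, which is automatic for $p\le2$.

**Result 4.** *Consider a retrieval state of target $\alpha$ with profile $(m,d)$.*

*(a) If $p\ge2$ and $b<1/(1-\min m)$, the state is unstable for $F_b$.*

*(b) Suppose that $(m,d)$ is a local minimum of $E$ and that $b>1/(1-\max m)$. Then the state is metastable for $F_b$ whenever $\epsilon_\alpha<\epsilon_c$. The constant $\epsilon_c>0$ depends on the profile, on $b$ and on the parameters of $E$, but not on $N$, $p$ or the targets. The free energy is strictly higher at every nearby field that is not pure.*

For (a), the new term adds $\frac b2\|\mathbf Q\mathbf 1_S\|^2\int(m_{\mathbf t}-m)^2$ to (8). Since $\|\mathbf Q\mathbf 1_S\|^2\le\theta(1-\theta)$, the Hessian (9) remains negative if $b<\min h''(m)$. Part (b) is proved in Appendix D.

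When $m$ varies little the two thresholds nearly coincide. The required strength is then $b\approx1/(1-\phi)$, the inverse solvent fraction.

### B. Capacity

We define the capacity as the largest number of linearly independent targets that can all have metastable retrieval states. Under condition (6), the original liquid has capacity exactly one. Indeed, Result 1 excludes $p\ge2$, and Appendix D covers $p=1$.

By a *redesign* we mean any term added to $F$ that vanishes on all fields with values in $\mathcal V\oplus\mathbb R\mathbf 1$. It may contain pairwise, many-body and gradient terms. Equation (14) is an example.

**Result 5.** *Fix $v_2,v_3,\phi,\kappa$ and $L$ satisfying (6). There are constants $b,\rho>0$, independent of $N$, with the following properties.*

*(a) For every even $N$ and every $p\le N/2$, there are $p$ targets that all have metastable retrieval states for $F_b$.*

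*(b) For $p\le\rho N$ independent, uniformly random targets of zero sum, the same holds with probability tending to one as $N\to\infty$.*

*(c) If $p>N/2$, no retrieval state is metastable, for any targets and any redesign.*

*The largest capacity attainable by a redesign is therefore exactly $N/2$.*

*Proof.* Take the minimizer of $E$ from Appendix A, and choose $b>1/(1-\max m)$.

(a) Group the components into $N/2$ pairs, and let each target enrich exactly one member of each pair. Such vectors span a space of dimension $N/2$, so we can choose $p$ independent ones. A product of three of them changes sign when partners are exchanged, so it has zero sum. Hence $\epsilon_\alpha=0$ for all $\alpha$, and Result 4(b) applies.

(b) Appendix E shows that, for small enough $\rho$, the targets are independent and $\max_\alpha\epsilon_\alpha<\epsilon_c$ with probability tending to one.

(c) Consider any retrieval state, and put $x_\pm=m\pm d$. Since $\dim\mathcal V>N/2$, there are unit vectors $u_\pm\in\mathcal V$ supported on the components with $\gamma_i^\alpha=\pm1$. The perturbations $u_\pm\partial_zx_\pm$ take values in $\mathcal V$, so the redesign does not affect them. By (2), their Hessians are

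$$
H_\pm=\int\Big[\kappa|\nabla\partial_zx_\pm|^2+\big(w(x_\pm)-v_2\big)(\partial_zx_\pm)^2\Big].
$$

Translation invariance gives $H[\partial_zx]=0$. Using $\frac12[(\partial_zx_+)^2+(\partial_zx_-)^2]=(\partial_zm)^2+(\partial_zd)^2$, this identity becomes

$$
\frac{H_++H_-}2=-\int\big(v_2+h''(m)\big)(\partial_zm)^2 .
$$

The right side is negative for some coordinate $z$. One of the two perturbations then lowers the free energy. ∎

Like the bulk value $N-1$, this capacity counts metastable targets and ignores spurious states. For the paired targets at $p=N/2$, all $2^{N/2}$ paired sign vectors are equally stable.

## VI. Discussion

### A. Summary

In a Hopfield liquid, stability of the bulk phases does not imply stability of a retrieval state. The other memories destabilize its interface, and near the tip of the retrieval region a second memory wets it completely. A penalty on compositions outside the stored span binds the interface again. For more than $N/2$ targets, an unstable mode exists inside that span, where no such penalty acts.

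### B. Relation to prior theoretical studies

The model, its bulk phases and their stability conditions come from Refs. [1, 2], which do not analyze the stability of interfacial profiles.

The closest work on interfaces is that of Thewes and Sollich [4]. They showed that surface tensions decide which of many designed phases appear in a closed system, and gave sufficient inequalities for all of them to appear. References [5, 6] relate interactions to wetting morphologies. Bartolucci and Olmeda [7] observed new phases forming at droplet interfaces in simulations of random mixtures. In contrast to these studies, Results 1 and 5 hold for arbitrary numbers of components and turn interfacial stability into a sharp storage bound.

Wetting of antiphase boundaries by other phases is well known in ordered alloys [8, 9], and Result 3 is an instance of this phenomenon. Interfaces between memories also occur in the Kac–Hopfield model [10], which has neither conserved components nor a solvent.

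Several of our tools are classical. Testing stability with derivatives of a stationary solution goes back to Ref. [11], and here we apply it to a subset of the components selected by a second memory. Appendix C uses the standard comparison of a profile with its pointwise maximum and minimum, based on submodularity [12]. Appendix D uses the canonical form of a pair of projections [13].

### C. Extensions

Results 1 and 5 concern pure states. Outside the regime of Result 3, we have not excluded that a retrieval state relaxes to a nearby minimum in which a thin layer of other memories is bound to the interface. Result 2 limits the binding energy of such a layer, but only on the equal-area line.

We have not determined the optimal $\rho$ for random targets, or shown that it stays positive as $L\to\infty$. Sparse targets, unequal abundances and walls also remain open. Finally, interactions that change the free energy within the stored span, such as many-body Hebbian terms, are not covered by the bound $N/2$.

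## Appendix A: Existence of retrieval states

The direct method gives a minimizer $(m_0,d_0)$ of $E$ among $H^1$ fields with $|d|\le m\le1$ and averages $(\phi,0)$. Under (6), the perturbation $d\propto\cos(2\pi z/L)$ lowers the energy of the uniform state, so the minimizer is not uniform. We must show that it avoids the boundary of the triangle $|d|\le m\le1$.

Put $x_\pm=m\pm d$ and $\Phi=\frac12[g(x_+)+g(x_-)]+h(m)$, which is strictly convex. The term $-v_2d^2/2$ lies below its tangent at $d_0(\mathbf r)$. Hence $(m_0,d_0)$ also minimizes the strictly convex functional in which this term is replaced by its tangent.

The minimum of this convex problem is a finite convex function of the prescribed averages, so it has a subgradient at the interior point $(\phi,0)$. Thus $(m_0,d_0)$ is the unique minimizer, without constraints on the averages, of

$$
\int\Big[\frac\kappa2\big(|\nabla m|^2+|\nabla d|^2\big)+\Phi_{\mathbf r}(m,d)\Big],
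$$

where $\Phi_{\mathbf r}$ is $\Phi$ plus a linear function with bounded coefficients. In particular,

$$
2\,\frac{\partial\Phi_{\mathbf r}}{\partial x_\pm}=\log\frac{x_\pm}{1-m}+O(1),
$$

uniformly in $\mathbf r$.

Consider the smaller triangle $\mathcal K=\{x_\pm\ge\delta^3,\ 1-m\ge\delta^2\}$. On the side $x_\pm=\delta^3$ we have $x_\pm/(1-m)\le\delta$. On the side $1-m=\delta^2$ we have $x_+x_-/(1-m)^2\ge1/\delta$. For small $\delta$, the outward normal derivative of $\Phi_{\mathbf r}$ is therefore positive on all three sides.

By convexity, nearest-point projection onto $\mathcal K$ does not increase $\Phi_{\mathbf r}$. It does not increase the gradient term either, because it is 1-Lipschitz. By uniqueness, $(m_0,d_0)$ takes values in $\mathcal K$. It therefore solves (4), and it is smooth by elliptic regularity.

To obtain symmetric lamellae, minimize $E$ among fields with the lamellar symmetries. The associated convex problem has these symmetries too. Its unique minimizer over all fields is therefore the symmetric one, and the rest of the argument is unchanged.

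## Appendix B: Bounds on the surface tension

Put $d_*=\phi a$, $c_\pm=\phi\pm d_*$, and $G(x)=g(x)-v_2x^2/2$. Equation (5) states that $G'(c_+)=G'(c_-)$. The two tangents coincide when

$$
\int_{c_-}^{c_+}(x-c_-)(c_+-x)\,G'''(x)\,dx=0 .
$$

Since $G'''=v_3-1/x^2$, this is Eq. (10).

Let $\tilde G$ be $G$ minus the common tangent. Then $\tilde G(x)=(x-c_-)^2(x-c_+)^2R(x)$, where $R$ is a fourth divided difference of $x\log x$. From $x\log x=\int_0^\infty[\frac x{1+t}-1+\frac t{x+t}]\,dt$ we get

$$
R(x)=\int_0^\infty\frac{t\,dt}{(t+x)(t+c_-)^2(t+c_+)^2}>0.\tag{B1}
$$

In particular $w(c_\pm)>v_2$, so the line lies in the retrieval region.

Let $\tilde h\ge0$ be $h$ minus its tangent at $\phi$. Using $\|\mathbf Px\|^2=\|x\|^2-m^2-\|\mathbf Qx\|^2$, we find

$$
\Omega(x)=\frac1N\sum_i\tilde G(x_i)+\frac{v_2}2(m-\phi)^2+\tilde h(m)+\frac{v_2}2\|\mathbf Qx\|^2 .
$$

All terms are nonnegative. Each component that passes between $c_-$ and $c_+$ contributes at least $\sigma_0/N$ to $\Sigma$, where $\sigma_0=\int_{c_-}^{c_+}(2\kappa\tilde G)^{1/2}dx$. This proves the lower bound.

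On the straight segment from $X^\nu$ to $X^{\nu'}$ we have $m=\phi$ and $\mathbf Qx=0$, and half of the switching components move in each direction. Optimizing the parametrization gives $\sigma\le\theta\sigma_1$. With $R_\pm=R(\phi\pm s)$, the two constants are

$$
\sigma_0=\sqrt{2\kappa}\int_{-d_*}^{d_*}(d_*^2-s^2)\,\frac{\sqrt{R_+}+\sqrt{R_-}}2\,ds,\qquad
\sigma_1=\sqrt{2\kappa}\int_{-d_*}^{d_*}(d_*^2-s^2)\sqrt{\frac{R_++R_-}2}\,ds .
$$

For $s\ge0$, write $s/\phi=\sin\vartheta$. Equation (B1) gives

$$
R_+R_-\ge R(\phi)^2,\qquad \frac{R_++R_-}2\le\frac{R(\phi)}{\cos^2\vartheta},\qquad 1\le\frac{R_-}{R_+}\le\frac{1+\sin\vartheta}{1-\sin\vartheta}.
$$

The first inequality gives $\sigma_0\ge\frac43d_*^3\sqrt{2\kappa R(\phi)}$. The third shows that the integrand of $\sigma_0$ is at least $\cos(\vartheta/2)$ times that of $\sigma_1$. Together with the second, these imply

$$
\frac{\sigma_1}{\sigma_0}-1\le\frac32\int_0^1(1-t^2)\,\frac{1-\cos(\vartheta/2)}{\cos\vartheta}\,dt,\qquad \sin\vartheta=at .
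$$

The last fraction, divided by $\sin^2\vartheta$, equals $[4\cos\vartheta\cos^2(\vartheta/2)(1+\cos(\vartheta/2))]^{-1}$, which increases with $\vartheta$. The right side is thus at most $a^2$ times its value at $a=1$. That value is $3\pi/8-4\sqrt2/5<1/20$, which proves (11).

## Appendix C: Complete wetting

*Reduction to four fields.* Let group 2 be $S$ and group 1 its complement, with weights $\theta_2=\theta$ and $\theta_1=1-\theta$. The sign of $\gamma^\alpha$ splits each group into two equal classes.

Averaging $x$ within these four classes preserves $m$ and $\mathbf Px$. By convexity it does not increase the other terms of $\Sigma$. It therefore suffices to consider $x_i=s_k+d_k\gamma_i^\alpha$ in group $k$, for which

$$
\Sigma=\int\Big\{\sum_{k=1}^2\theta_k\Big[\frac\kappa2(s_k'^2+d_k'^2)+\tilde U(s_k,d_k)\Big]+\tilde h(\theta_1s_1+\theta_2s_2)\Big\}dz .
$$

Here $\tilde U$ is $U$ minus its tangent plane at $(\phi,d_*)$. The phases $\alpha,\beta,-\beta,-\alpha$ have $s_k=\phi$ and, respectively, $(d_1,d_2)/d_*=(1,1),(1,-1),(-1,1),(-1,-1)$. The symmetry $d_k\to-d_k$ gives $\sigma(\alpha,-\beta)=\sigma(\beta,-\alpha)$.

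*Localization.* Below, $c$ and $C_j$ are positive constants that depend only on $\phi$ and $\theta$. As $\delta\to0$ in (12), the couplings tend to the tip.

Near $(\phi,0)$, $U$ is analytic in $(s,d^2)$. At the tip its Hessian in these variables is $\operatorname{diag}(2/\phi,\,1/(6\phi^3))$. Hence, for small $\delta$, it is uniformly convex on a fixed neighborhood. Since $(\phi,d_*^2)$ is a critical point of $\tilde U$, on this neighborhood

$$
c\big[(s-\phi)^2+(d^2-d_*^2)^2\big]\le\tilde U\le C_1\big[(s-\phi)^2+(d^2-d_*^2)^2\big].\tag{C1}
$$

At the tip, $G''(x)=(x-\phi)^2/(x\phi^2)$, so $G$ is strictly convex. Because $U=\frac12[G(s+d)+G(s-d)]+\frac12v_2s^2$, the function $\tilde U$ then vanishes only at $(\phi,0)$. By compactness, the lower bound in (C1) extends, for small $\delta$ and a smaller $c$, to the whole domain $|d|\le s\le1/\min_k\theta_k$. In particular $\Omega\ge0$.

Straight trial paths give $\sigma(\alpha,\beta)+\sigma(\beta,-\alpha)\le C_2\sqrt\kappa\,a^3$. We need only consider profiles with $\Sigma\le C_2\sqrt\kappa\,a^3$. By (C1), $\Sigma$ is at least a constant times $\sqrt\kappa\int|s_k'||s_k-\phi|$, and also at least a constant times $\sqrt\kappa\int|d_k'||d_k^2-d_*^2|$. Such profiles therefore lie in a box

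$$
|s_k-\phi|\le C_3a^{3/2},\qquad|d_k|\le C_3a,\tag{C2}
$$

which we take to contain the four phases.

In this box $v_3(s^2-d^2)=v_3\phi^2+O(a^{3/2})$. If $C$ in (12) is large enough, then for $d>0$ the mixed derivative

$$
U_{sd}=d\Big(v_3-\frac1{s^2-d^2}\Big)
$$

is nonzero throughout the box. Its sign is $-\varsigma$, where $\varsigma=\operatorname{sign}(1-v_3\phi^2)$.

*Splitting a profile in two.* For a profile from $\alpha$ to $-\alpha$, define

$$
Z=\big(\varsigma(s_1-\phi),\ |d_1|-d_*,\ -\varsigma(s_2-\phi),\ d_*-|d_2|\big).
$$

In these coordinates every mixed second derivative of $\Omega$ is nonpositive. This holds within each group by the choice of $\varsigma$, and between groups because $h''>0$. A function with this property on a box is submodular [12]. With $\vee$ and $\wedge$ denoting componentwise maximum and minimum, and since $\Omega$ vanishes at $Z=0$, this gives

$$
\Omega(Z)\ge\Omega(Z\vee0)+\Omega(Z\wedge0).
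$$

The gradient energies of $Z\vee0$ and $Z\wedge0$ add up to that of $Z$. Hence

$$
\Sigma[Z]\ge\Sigma[Z\vee0]+\Sigma[Z\wedge0].\tag{C3}
$$

The original $d_k$ changes sign, so it vanishes at some point $z_k$. In $Z\vee0$, the field $|d_2|$ is replaced by $\min(|d_2|,d_*)$, which still vanishes at $z_2$. Reversing its sign for $z>z_2$ gives a profile from $\alpha$ to $\beta$ with the same energy. In the same way, $Z\wedge0$ gives a profile from $\alpha$ to $-\beta$.

Thus (C3) yields $\Sigma\ge\sigma(\alpha,\beta)+\sigma(\beta,-\alpha)$. The opposite inequality for the infimum follows by joining two nearly optimal profiles at a large distance. This proves (13).

*The infimum is not attained.* Suppose that it is. Then the profile obtained from $Z\vee0$ minimizes $\Sigma$ between $\alpha$ and $\beta$. It lies in the box (C2), where $\Omega$ is analytic, so it is an analytic solution of the Euler–Lagrange equations.

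Its field $d_1$ is the maximum of $d_*$ and the original $|d_1|$, which equals $d_*$ near $z_1$. By analyticity, $d_1\equiv d_*$. We now use three of the equations in turn.

- The equation for $d_1$ gives $U_d(s_1,d_*)=0=U_d(\phi,d_*)$. Since $U_{sd}\ne0$, we get $s_1\equiv\phi$.
- The equation for $s_1$ then gives $\tilde h'=0$, so $s_2\equiv\phi$.
- The equation for $s_2$ then gives $U_s(\phi,d_2)=U_s(\phi,d_*)$ for all $z$.

At $z_2$ we have $d_2=0$. The last identity then contradicts $U_{sd}\neq0$ for $0<d\le d_*$.

## Appendix D: Stability of the redesigned liquid

Let $\mathcal T$ be the orthogonal complement of $\mathbf 1$ and $\gamma^\alpha$. Let $D$ denote multiplication by $\gamma^\alpha$, which is a symmetric involution that preserves $\mathcal T$. Put

$$
\bar w=\tfrac12[w(m+d)+w(m-d)],\qquad\tilde w=\tfrac12[w(m+d)-w(m-d)] .
$$

For a perturbation $Y$ with values in $\mathcal T$, the Hessian of $F_b$ is

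$$
\int\Big[\kappa\|\nabla Y\|^2+\bar w\|Y\|^2+\tilde w\langle Y,DY\rangle-v_2\|\mathbf PY\|^2+b\|\mathbf QY\|^2\Big].\tag{D1}
$$

*Decomposition into planes.* Choose an orthonormal basis $u_k$ of $\mathcal V\cap\mathcal T$ with $\langle u_k,Du_l\rangle=\epsilon_k\delta_{kl}$. Then $|\epsilon_k|\le\epsilon_\alpha$, and we assume $\epsilon_\alpha<1$. Define $u_k'$ by

$$
Du_k=\epsilon_ku_k+\sqrt{1-\epsilon_k^2}\,u_k' .
$$

Since $D^2=1$, the $u_k'$ are orthonormal. They lie in $\mathcal T$ and are orthogonal to $\mathcal V$. Each plane spanned by $u_k$ and $u_k'$ is invariant under $D$, $\mathbf P$ and $\mathbf Q$.

The form (D1) therefore splits into one term for each plane and one for the rest of $\mathcal T$. On the rest $\mathbf P=0$ and $\bar w>|\tilde w|$, so the form is strictly positive there. For $p=1$ there are no planes, and this holds even at $b=0$.

On a plane, with $Y=\eta u_k+\zeta u_k'$ and $\epsilon=\epsilon_k$, the form is

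$$
H_\epsilon=\int\Big\{\kappa|\nabla\zeta|^2+\kappa|\nabla\eta|^2+(\bar w+b)\zeta^2+(\bar w-v_2)\eta^2+\tilde w\big[\epsilon(\eta^2-\zeta^2)+2\sqrt{1-\epsilon^2}\,\zeta\eta\big]\Big\}.
$$

Let $E''[\zeta,\eta]$ be the Hessian of $E$ for the perturbation $(\delta m,\delta d)=(\zeta,\eta)$. Direct comparison gives

$$
H_0=E''[\zeta,\eta]+\int\big(b-h''(m)\big)\zeta^2.\tag{D2}
$$

Under the hypotheses of Result 4(b), both terms are nonnegative on pairs of zero average.

*Strict positivity.* Let $\lambda\ge0$ be the lowest eigenvalue of $H_0$ on such pairs, and suppose that $\lambda=0$. By (D2) the eigenfunction has $\zeta=0$, and $(0,\eta)$ minimizes $E''$. Hence there are constants $c_1,c_2$ with

$$
\tilde w\,\eta=c_1,\qquad(-\kappa\nabla^2+\bar w-v_2)\eta=c_2 .
$$

Since $\eta$ has zero average it vanishes somewhere, so $c_1=0$.

The function $\tilde w$ is not identically zero. Otherwise, differentiating the first equation in (4) would give $(-\kappa\nabla^2+\bar w+h'')\partial_zm=0$ in every direction $z$. This would make $m$ constant, contrary to Sec. II B.

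Thus $\eta$ vanishes on a nonempty open set, and so $c_2=0$. By unique continuation, a solution of a Schrödinger equation with bounded potential that vanishes on an open set vanishes on the whole connected domain [14]. Hence $\eta\equiv0$, a contradiction, and $\lambda>0$.

The forms $H_\epsilon$ and $H_0$ differ by at most $\sqrt2\,|\epsilon|\max|\tilde w|\int(\zeta^2+\eta^2)$. We set

$$
\epsilon_c=\min\Big\{1,\ \frac{\lambda}{\sqrt2\,\max|\tilde w|}\Big\}.
$$

For $\epsilon_\alpha<\epsilon_c$, the form (D1) is at least $\lambda'\int\|Y\|^2$ for some $\lambda'>0$.

*Nonlinear stability.* Write an admissible field close to the retrieval state as $X+Y$, with $X$ pure and $Y$ taking values in $\mathcal T$ with zero average. The first variation of $F_b$ at $X$ along $Y$ vanishes. Along the segment from $X$ to $X+Y$, the Hessian differs from (D1) by a uniformly small multiplication operator. Hence

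$$
F_b[X+Y]\ge E[X]+\frac{\lambda'}4\int\|Y\|^2 .
$$

The retrieval state is a local minimum of $E$, so this proves Result 4(b). It also proves metastability for $p=1$ and $b=0$.

## Appendix E: Random targets

We use two standard facts.

- The Hanson–Wright inequality [15]: for a vector $\xi$ of independent uniform signs and a matrix $A$, there is a universal $c>0$ with
$$
\Pr\big(|\xi^{\mathsf T}A\xi-\operatorname{tr}A|>t\big)\le2\exp\big[-c\min\big(t^2/\|A\|_{\rm HS}^2,\ t/\|A\|_{\rm op}\big)\big].
$$
- The unit sphere of $\mathbb R^n$ has a subset of at most $9^n$ points on which any quadratic form reaches, in absolute value, half of its operator norm [16].

A uniform target of zero sum can be generated by pairing the components uniformly at random, and then choosing the enriched member of each pair by an independent sign. Condition on $\gamma^\alpha$ and on the pairings of the other targets.

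For a Euclidean unit vector $(u_\beta)_{\beta\neq\alpha}$, the vector $y=\sum_{\beta\ne\alpha}u_\beta\gamma^\beta$ equals $B\xi$, where $\xi$ collects the signs. The covariance $BB^{\mathsf T}$ has unit diagonal and operator norm at most $2$. Thus $A=B^{\mathsf T}DB$ has trace $\operatorname{tr}D=0$, operator norm at most $2$, and rank at most $N$. For $\delta<1/2$, and with a new universal constant $c$,

$$
\Pr\big(|\langle y,Dy\rangle|>\delta\big)\le2e^{-c\delta^2N}.
$$

The same argument, with $D$ replaced by the identity and with all $p$ targets included, bounds $|\|y\|^2-1|$.

Take a union bound over the finite subsets of the spheres and over $\alpha$. Except with probability $2(p+1)9^pe^{-c\delta^2N}$, every $v=\sum_\beta u_\beta\gamma^\beta$ and every $\alpha$ satisfy

$$
\|v\|^2\ge(1-2\delta)\sum_\beta u_\beta^2,\qquad|\langle v,\gamma^\alpha v\rangle|\le2\delta\sum_\beta u_\beta^2 .
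$$

The term $\beta=\alpha$ does not contribute to the second form, because $\langle\gamma^\alpha,\gamma^\alpha v\rangle=\langle\mathbf 1,v\rangle=0$.

The targets are then linearly independent, and $\epsilon_\alpha\le2\delta/(1-2\delta)$ for all $\alpha$. Choose $\delta$ so that this is below $\epsilon_c$, and take $\rho=c\delta^2/5$. For $p\le\rho N$ the exceptional probability is exponentially small in $N$, which proves Result 5(b).
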